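\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{An Elementary Proof of a Markov Renewal Limit Theorem
for a class of Poisson-type Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information rate of a Poisson-type channel is computed from
long-run averages of $\E[\lambda_t\ln\lambda_t]$, where $\lambda$ is an
intensity of the output. Gehri, Engelmann and Koeppl expressed such averages
through differential entropies of holding times. Their theorem concerns
irreducible, recurrent Markov renewal processes in which every state has
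finitely many predecessors and every kernel density $q$ is directly Riemann
integrable or has an integrable Fourier transform. We prove it, with two
misprints corrected, by using one elementary identity twice. No renewal
theorem, ergodic theorem or law of large numbers is quoted. The proof covers
every initial distribution and includes null recurrence. Of the densities it
requires only that $q\ln^+q$ be integrable, which under positive recurrence is
also necessary for a finite limit. An example shows that
$\E[\lambda_t\ln\lambda_t]$ itself need not converge under the original
hypotheses.
\end{abstract}

\section{Introduction}
Poisson-type channels describe communication through the timing of discrete
events, such as photon arrivals \cite{bardavid} or the synthesis of mRNA
molecules \cite{gek}. Their mutual information (MI) is a functional of two
intensities of the output \cite{liptser}. Gehri, Engelmann and Koeppl
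\cite{gek} obtained these intensities for a class of channels by Markov renewal
filtering. Their limit theorem \cite[Thm.~4]{gek} then gives the terms of the
mutual information rate (MIR) in closed form. That theorem is the subject of
this paper. Related entropy rate formulas are known for point processes
\cite{mcfadden,papangelou}, semi-Markov processes \cite{gl03,gl06} and unifilar
hidden semi-Markov models \cite{marzen}.

The proof in \cite{gek} first lets time tend to infinity and then averages. It
uses the Markov renewal equations, the key renewal theorem or a
Fourier-analytic substitute, the invariant measure of the embedded chain, and
weak convergence of the state and its age. The closest alternative we know is
the renewal-reward theorem for expectations, e.g., \cite[Thm.~5.3]{janson}.
That result assumes a finite mean cycle length. It rests on Wald's equation,
uniform integrability of the renewal counts and an estimate for the last cycle.
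To apply it here one must still compute the reward per cycle and treat the
initial delay.

We integrate over time first. The process then enters only through the expected
number of visits to a state, which is monotone in time, and monotonicity
suffices to find its growth rate. None of the tools just listed is needed. The
devices we use instead are classical. Decomposing according to the last visit
to a state is standard in Markov renewal theory \cite{cinlar}, and the
monotonicity argument follows Erickson's bound on the renewal function
\cite[Lemma~1]{erickson}. The final conversion to differential entropies is as
in \cite{gek,marzen}. Our contribution is to combine these devices into a short
and complete proof under a weaker hypothesis.

\subsection{Definitions and problem statement}
We largely keep the notation of \cite{gek}. Let $\phi(x)\coloneqq x\ln x$ with
$\phi(0)\coloneqq0$. On $[0,\infty)$ this function is continuous, convex and at
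least $-1/e$. Superscripts $\pm$ denote positive and negative parts,
$1/\infty\coloneqq0$, $0\cdot\infty\coloneqq0$, and integrals without limits
run over $[0,\infty)$.

For a Poisson-type channel $X\to Y$ without feedback and with integrable
information density, the MI is \cite{liptser,gek}
\begin{equation}
\I(X_{[0,T]};Y_{[0,T]})
=\int_0^T\!\big(\E[\phi(\lambda^{XY}_t)]-\E[\phi(\lambda^{Y}_t)]\big)\dd t .
\label{eq:MI}
\end{equation}
Here $\lambda^{XY}$ and $\lambda^Y$ are the intensities of the counting process
$Y$ in the internal filtrations of $(X,Y)$ and of $Y$. The MIR
$\overline{\I}(X;Y)$ is the limit of \eqref{eq:MI} divided by $T$ as
$T\to\infty$.

Throughout, $(\zeta_n,\tau_n)_{n\ge0}$ is a time-homogeneous Markov renewal
process (MrP) on a finite or countable state space $E$. We take $\tau_0=0$ and
allow any law for $\zeta_0$. With $W_{n+1}\coloneqq\tau_{n+1}-\tau_n$, the
semi-Markov kernel is assumed to have densities:
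\[
\Prob(\zeta_{n+1}=z,\,W_{n+1}\le t\mid\zeta_n=y)=\int_0^t q_{yz}(v)\dd v .
\]
Let $\Prob_y$ and $\E_y$ refer to the start $\zeta_0=y$. The \emph{Markov
renewal property} says that, given $(\zeta_k,\tau_k)_{k\le n}$ with
$\zeta_n=y$, the shifted sequence $(\zeta_{n+k},\tau_{n+k}-\tau_n)_{k\ge0}$ has
law $\Prob_y$.

The chain $(\zeta_n)$ has transition probabilities
$P_{yz}\coloneqq\int q_{yz}$. We choose $q_{yz}\equiv0$ if $P_{yz}=0$, and call
$A_z\coloneqq\{y\mid P_{yz}>0\}$ the set of \emph{predecessors} of $z$. As in
\cite[Sec.~III]{gek}, the chain is assumed irreducible and recurrent. Hence
almost surely every state is visited infinitely often. Also $\tau_n\to\infty$,
since the holding times in one fixed state are i.i.d.\ and positive.

The holding time in $y$ has density $g_y\coloneqq\sum_z q_{yz}$ and
\emph{survival function} $S_y(v)\coloneqq\int_v^\infty g_y$. The \emph{hazard
function} is $\Lambda_{yz}\coloneqq q_{yz}/S_y$ where $S_y>0$, and zero
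elsewhere. Thus $S_y\Lambda_{yz}=q_{yz}$ a.e. With
$R_y\coloneqq\min\{\tau_n\mid n\ge1,\ \zeta_n=y\}$, the \emph{mean recurrence
time} is
\begin{equation}
\pi_y\coloneqq\E_y[R_y]\ \ge\ \E_y[W_1]=\int S_y\ >0 .
\label{eq:pi}
\end{equation}
It may be infinite. Finally, let
$N_t(z)\coloneqq\sum_{n\ge1}\one\{\zeta_n=z,\ \tau_n\le t\}$. The following
standard result serves only to identify the intensity of this counting process.

\begin{theorem}[Intensity of an MrP {\cite[Ch.~III]{bremaud}}]
In the filtration generated by $\zeta_0$ and $(N(y))_{y\in E}$, the process
$N(z)$ has the intensity
\begin{equation}
\lambda_t(z)=\sum_{n\ge0}\Lambda_{\zeta_nz}(t-\tau_n)\,
\one_{(\tau_n,\tau_{n+1}]}(t).
\label{eq:intensity}
\end{equation}
\end{theorem}

In view of \eqref{eq:MI}, the problem is to find the limit of
$T^{-1}\int_0^T\E[\phi(\lambda_t(z))]\dd t$ as $T\to\infty$.

\subsection{Outline}
In Sec.~\ref{sec:identity} we derive the identity and apply it to recurrence
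times and to holding times. Sec.~\ref{sec:limit} states the limit theorem, and
Sec.~\ref{sec:MI} gives its consequence for the MIR. Sec.~\ref{sec:application}
treats two renewal processes with unbounded hazard functions. The proof of the
theorem is completed in the appendix.

\section{An occupation identity for Markov renewal processes}
\label{sec:identity}
Fix $y\in E$. The expected number of visits to $y$ up to time $t$,
\[
U_y(t)\coloneqq\sum_{n\ge0}\Prob(\zeta_n=y,\ \tau_n\le t),
\]
is non-decreasing in $t$. We attach to each visit a time interval whose length
$L_n\ge0$ is a measurable function, the same for all $n$, of the shifted
sequence $(\zeta_{n+k},\tau_{n+k}-\tau_n)_{k\ge0}$.

\begin{proposition}
\label{prop:identity}
For every measurable $f\ge0$ and every $T>0$,
\begin{multline}
\E\Big[\sum_{n:\,\zeta_n=y}\int_0^T f(t-\tau_n)\,
\one_{(\tau_n,\tau_n+L_n]}(t)\dd t\Big]\\
=\int_0^T f(v)\,\Prob_y(L_0\ge v)\,U_y(T-v)\dd v .
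\label{eq:identity}
\end{multline}
\end{proposition}
\begin{IEEEproof}
Substitute $v=t-\tau_n$. By Tonelli's theorem the left side equals
\[
\int_0^T f(v)\sum_{n\ge0}\Prob(\zeta_n=y,\ \tau_n\le T-v,\ L_n\ge v)\dd v .
\]
By the Markov renewal property, the $n$-th probability is
$\Prob(\zeta_n=y,\ \tau_n\le T-v)\,\Prob_y(L_0\ge v)$.
\end{IEEEproof}

\subsection{Recurrence times}
The first use of \eqref{eq:identity} recovers the elementary renewal theorem.

\begin{lemma}
\label{lem:U}
$U_y$ is finite, and $U_y(t)/t\to1/\pi_y$ as $t\to\infty$.
\end{lemma}
\begin{IEEEproof}
Take $f=1$ and let $L_n$ be the time from $\tau_n$ to the next visit to $y$.
The intervals in \eqref{eq:identity} then partition $(\rho,\infty)$, where
$\rho\coloneqq\min\{\tau_n\mid n\ge0,\ \zeta_n=y\}$ is a.s.\ finite. Hence
\[
\int_0^T\Prob_y(R_y\ge v)\,U_y(T-v)\dd v=\E[(T-\rho)^+].
\]
Put $T=t+\sqrt t$ and keep only $v\le\sqrt t$. Monotonicity of $U_y$ gives
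\[
U_y(t)\int_0^{\sqrt t}\Prob_y(R_y\ge v)\dd v\le t+\sqrt t .
\]
The integral is positive for $t>0$ and increases to $\pi_y$. So $U_y$ is finite
and $\limsup U_y(t)/t\le1/\pi_y$, which settles the case $\pi_y=\infty$. If
$\pi_y<\infty$, put $T=t$. Monotonicity now gives
$\pi_yU_y(t)/t\ge\E[(1-\rho/t)^+]\to1$.
\end{IEEEproof}

\subsection{Holding times}
Fix also $z\in E$, and let $\lambda^y_t$ be the part of the sum
\eqref{eq:intensity} with $\zeta_n=y$. Write
\[
a_T(\psi)\coloneqq\frac1T\int_0^T\E[\psi(\lambda^y_t)]\dd t .
\]
Let $\psi\ge0$ be measurable with $\psi(0)=0$. The second use of
\eqref{eq:identity}, with $L_n=W_{n+1}$ and $f=\psi(\Lambda_{yz})$, yields
\begin{align}
a_T(\psi)&=\int_0^T S_y(v)\,\psi(\Lambda_{yz}(v))\,\frac{U_y(T-v)}{T}\dd v
\label{eq:average}\\
&\le\frac{U_y(T)}{T}\int S_y\,\psi(\Lambda_{yz}).
\label{eq:bound}
\end{align}
By Lemma~\ref{lem:U}, the weight $U_y(T-v)/T$ tends to $1/\pi_y$ for each $v$.
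It remains to pass this limit through the integral.

\section{Limit theorem}
\label{sec:limit}
For $y\in A_z$ let $\sigma_{yz}$ be a random variable with density
$q_{yz}/P_{yz}$. Let $h$ denote differential entropy.

\begin{theorem}
\label{thm:limit}
Let the MrP be irreducible and recurrent, with any initial distribution. Let
$z\in E$ have finitely many predecessors, and assume
\begin{equation}
\int q_{yz}\ln^+q_{yz}<\infty\qquad\text{for all }y\in A_z .
\label{eq:LlogL}
\end{equation}
This holds in particular if each $q_{yz}$ (i) is directly Riemann integrable
(d.R.i.) or (ii) has an integrable Fourier transform. Then
\begin{multline}
\lim_{T\to\infty}\frac1T\int_0^T\E[\phi(\lambda_t(z))]\dd t\\
=\sum_{\substack{y\in A_z\\ \pi_y<\infty}}\!\frac{P_{yz}}{\pi_y}
\Big(\ln P_{yz}-h(\sigma_{yz})-\E[\ln S_y(\sigma_{yz})]\Big),
\label{eq:limit}
\end{multline}
and all quantities in the sum are finite. For a renewal process ($|E|=1$) with
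holding time $\tau$, the limit is
\begin{equation}
\frac{1-h(\tau)}{\E[\tau]}
\label{eq:renewal}
\end{equation}
if $\E[\tau]<\infty$, and zero otherwise.
\end{theorem}

This contains \cite[Thm.~4]{gek}, where finiteness of $A_z$ and (i) or (ii) are
assumed for all states. States with $\pi_y=\infty$ have weight $1/\pi_y=0$
there. We leave them out of the sum because $h(\sigma_{yz})$ may then be
infinite.

The formula displayed in \cite[Thm.~4]{gek} has $+h(\sigma_{yz})$ and $S_z$
where \eqref{eq:limit} has $-h(\sigma_{yz})$ and $S_y$. These are misprints:
the calculation in the appendix of \cite{gek} ends with the summand in
\eqref{eq:limit}, and the renewal formula stated there is \eqref{eq:renewal}.

Under positive recurrence, \eqref{eq:LlogL} cannot be weakened.

\begin{proposition}
\label{prop:sharp}
If $\int q_{yz}\ln^+q_{yz}=\infty$ for some $y$ with $\pi_y<\infty$, then the
limit on the left of \eqref{eq:limit} is $+\infty$.
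\end{proposition}

\section{Mutual information}
\label{sec:MI}
Consider a channel for which \eqref{eq:MI} holds for all $T$. Suppose that
$(X,Y)$ generates the same filtration as an MrP, that $Y=N(J)$ for a state $J$,
and that the hypotheses of Theorem~\ref{thm:limit} hold with $z=J$. Suppose
also that $Y$ is a renewal process whose holding time $\tau$ has finite mean
and a density $f_\tau$ with $\int f_\tau\ln^+f_\tau<\infty$. Applying the
theorem to each term of \eqref{eq:MI} gives
\begin{multline*}
\overline{\I}(X;Y)=\frac{h(\tau)-1}{\E[\tau]}\\
+\sum_{\substack{y\in A_J\\ \pi_y<\infty}}\frac{P_{yJ}}{\pi_y}
\Big(\ln P_{yJ}-h(\sigma_{yJ})-\E[\ln S_y(\sigma_{yJ})]\Big).
\end{multline*}
For such channels the evaluation of the MIR in \cite{gek} therefore needs no
check of Riemann sums or Fourier transforms. Bounded densities are enough.

\section{Application -- Unbounded hazard functions}
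\label{sec:application}
Both examples are renewal processes, so we omit the state indices.

First let $\tau$ be Gamma distributed with shape $\alpha\in(0,1)$ and rate
$\beta$. Its density is of order $t^{\alpha-1}$ near zero. It is not
essentially bounded, so it satisfies neither (i) nor (ii), but it does satisfy
\eqref{eq:LlogL}. Inserting the Gamma entropy into \eqref{eq:renewal} gives the
limit
\[
\frac{\beta}{\alpha}\Big(\ln\frac{\beta}{\Gamma(\alpha)}
+(1-\alpha)\Big(1-\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\Big)\Big).
\]

The second example shows why the time average should be taken first. Let
$w_n\coloneqq\exp(-4^n)$ and
\[
q\coloneqq c\sum_{n\ge0}2^{-n}\,\one_{(n,\,n+w_n)},
\]
where $c$ normalizes $q$. This density is continuous a.e.\ and lies below the
decreasing integrable function $2c\,2^{-t}$. It is therefore d.R.i.\
\cite[Prop.~V.4.1]{asmussen} and has finite mean. For $t\in(n,n+w_n)$,
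\[
S(t)\le c\sum_{k\ge n}2^{-k}w_k\le2w_n\,q(t).
\]
On the event $\{\tau_1\ge t\}$, which has probability $S(t)$, we have
$\lambda_t=q(t)/S(t)$. On its complement we use $\phi\ge-1/e$. Thus
\[
\E[\phi(\lambda_t)]\ge q(t)\ln\frac{q(t)}{S(t)}-\frac1e
\ge c\,2^{-n}(4^n-\ln2)-\frac1e ,
\]
which tends to infinity with $n$. The time average nevertheless has a finite
limit by Theorem~\ref{thm:limit}, so $\E[\phi(\lambda_t)]$ has no limit. The
proof in \cite{gek} uses convergence of $\E[\phi(\lambda_t)]$ as an
intermediate step, and that step needs more than condition (i).

\section{Conclusion}
We proved the limit theorem of \cite{gek} for irreducible, recurrent MrPs and
states with finitely many predecessors, assuming only \eqref{eq:LlogL} of the
kernel densities. Applied to recurrence times, the identity \eqref{eq:identity}
gives the long-run rate of visits to a state. Applied to holding times, it
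gives the contribution of each visit. The argument concerns time averages,
which is all that the MIR requires. It does not cover outputs whose intensity
depends on the entire past.

\appendix
\subsection{Note on conditions (i) and (ii)}
Let $q$ be a sub-probability density. If $q$ is d.R.i., it has a finite upper
Riemann sum and is thus bounded. If its Fourier transform is integrable, $q$ is
essentially bounded by the inversion formula. In both cases
$\int q\ln^+q\le\ln^+\|q\|_\infty<\infty$. So each of (i) and (ii) implies
\eqref{eq:LlogL}.

\subsection{Proofs}
\begin{IEEEproof}[Proof of Thm.~\ref{thm:limit}]
At any time at most one $\lambda^y_t$ is non-zero, so
$\phi(\lambda_t(z))=\sum_{y\in A_z}\phi(\lambda^y_t)$. As $A_z$ is finite, it
suffices to find $\lim a_T(\phi)$ for one $y\in A_z$. We drop the indices $y$
and $z$.

We have $S\phi(\Lambda)=q\ln q-q\ln S$ a.e. Since $q\le g$, the substitution
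$u=S(v)$ gives
\begin{equation}
0\le-\int q\ln S\le-\int g\ln S=-\int_0^1\ln u\dd u=1 .
\label{eq:logS}
\end{equation}
Together with \eqref{eq:LlogL} this shows
\[
K\coloneqq\int S\phi^+(\Lambda)\le\int q\ln^+q+1<\infty .
\]

\emph{Case $\pi<\infty$.} By $\phi^-\le1/e$ and \eqref{eq:pi}, also
$\int S\phi^-(\Lambda)\le\pi/e<\infty$. Apply \eqref{eq:average} to $\phi^+$
and $\phi^-$. By Lemma~\ref{lem:U}, the weights $U(T-v)/T$ tend to $1/\pi$ for
each $v$, and for large $T$ they are at most $U(T)/T\le2/\pi$. Dominated
convergence gives
\[
a_T(\phi)\to\frac1\pi\int S\phi(\Lambda)=\frac1\pi\int(q\ln q-q\ln S).
\]
Both $S\phi(\Lambda)$ and $q\ln S$ are integrable, hence so is $q\ln q$. As
$\sigma$ has density $q/P$,
\[
\int q\ln q=P(\ln P-h(\sigma)),\quad \int q\ln S=P\,\E[\ln S(\sigma)] .
\]
This is the summand in \eqref{eq:limit}, and all its terms are finite.

\emph{Case $\pi=\infty$.} Now $U(T)/T\to0$ by Lemma~\ref{lem:U}. Taking
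$\psi=\mathrm{id}$ in \eqref{eq:bound} gives
$0\le a_T(\mathrm{id})\le P\,U(T)/T\to0$. Jensen's inequality for the
probability measure $\Prob\otimes\mathrm{d}t/T$, and \eqref{eq:bound} with
$\psi=\phi^+$, give
\[
\phi(a_T(\mathrm{id}))\le a_T(\phi)\le K\,U(T)/T .
\]
Both bounds tend to zero. This proves \eqref{eq:limit}.

If $|E|=1$, then $P=1$, $\pi=\E[\tau]$ and $q=g$. So $-\E[\ln S(\tau)]=1$ by
\eqref{eq:logS}, and \eqref{eq:renewal} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:sharp}]
We have $\phi(\lambda_t(z))\ge\phi^+(\lambda^y_t)-1/e$. Since $S_y\le1$, also
$S_y\phi^+(\Lambda_{yz})\ge q_{yz}\ln^+q_{yz}$ a.e. By \eqref{eq:average},
Lemma~\ref{lem:U} and Fatou's lemma,
\[
\liminf_{T\to\infty}a_T(\phi^+)\ge\frac1{\pi_y}\int q_{yz}\ln^+q_{yz}=\infty ,
\]
which proves the claim.
\end{IEEEproof}

\end{document}
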